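# One Extra Task Can Raise the Sample Complexity of Causal Order Recovery from $\log p$ to $p^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ Gaussian directed acyclic graphs (DAGs) on $p$ nodes that share a causal order, in the model of Chen, Sun, Ellington, Xing and Song (2021). Every DAG has minimum trace, and $K'$ of them have equal noise variances. The estimator, like theirs, is not told which. For bounded in-degree, a fixed variance gap and $K'\le K/2$, we show that the minimax sample size per task is $p^{3/4}/K'^{1/4}$ up to logarithmic factors, for $K'$ up to order $p$ and $K$ polynomial in $p$. For $K=2$ it is of order exactly $p^{3/4}$, although the equal-variance task alone needs only $O(\log p)$ samples. If the DAGs stay sparse under every reordering, we lower the known sufficient sample size to $\widetilde O(\sqrt p)$. This is optimal for $K'\le\sqrt K$, even when all tasks are supported on one known path.

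## 1 Introduction

A Gaussian DAG cannot in general be identified from observational data, but it can be if its noise variances are equal [2]. The causal order of a sparse equal-variance DAG is then recovered from $O(\log p)$ samples [3, 4].

Chen et al. [1] proposed to transfer this identifiability between tasks. In their model, $K$ DAGs share an order, $K'$ have equal variances, and the others only minimize the total noise variance. Their joint estimator treats all tasks alike, so it need not know which is which. When the union of the graphs is connected, their guarantee requires at least of order $p^3\log p\cdot K/K'^2$ samples per task. They also ask whether joint estimation helps without a sparse union of supports.

We determine how far this guarantee can be improved. For fixed in-degree, spectrum bound and variance gap, and $K'\le K/2$, we show the following.

- **Bounded in-degree.** The minimax sample size is $\widetilde\Theta(p^{3/4}K'^{-1/4})$. Pooling therefore helps without a shared support, by exactly the fourth root of the number of equal-variance tasks, up to logarithms.
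- **Sparsity under every order**, as in [1]. Here $\widetilde O(\sqrt p)$ samples suffice, and order $\sqrt{p\log(1+K/K'^2)}$ are necessary even on a shared path.

Both lower bounds start from a chain whose reversal has almost the same trace. Many invisible perturbations then shift the minimum to the reversed order.

Section 2 fixes notation and Section 3 states the results. Section 4 describes the estimator and Section 5 reviews related work. The proofs are in the appendices.

## 2 Background

A linear structural equation model (SEM) is $X=G^\top X+\varepsilon$, where $G$ is the weighted adjacency matrix of a DAG on $[p]$ and $\varepsilon$ has independent centered Gaussian entries. Let $\Sigma$ be the covariance of $X$.

**Orders.** For an order $\pi$, let $S_j(\pi)$ be the set of nodes that precede $j$. Put
$$v(j\mid S)=\operatorname{Var}(X_j\mid X_S),\qquad v_j(\pi)=v(j\mid S_j(\pi)).$$
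Regressing each node on its predecessors gives an SEM $G(\pi)$ with the same law and noise variances $v_j(\pi)$. The *trace* of $\pi$ is $\sum_jv_j(\pi)$.

**Minimum trace.** Let $\psi(x)=x-1-\log x\ge0$. Since $\prod_jv_j(\pi)=\det\Sigma$ for every $\pi$,
$$D(\pi):=\sum_j\psi(v_j(\pi))=\sum_jv_j(\pi)-p-\log\det\Sigma. \tag{1}$$
Minimizing the trace is thus the same as minimizing $D$, a sum of nonnegative terms.

## 3 Limits of joint estimation

We observe $n$ independent samples from each of $K$ SEMs, with covariances $\Sigma^{(k)}$.

### 3.1 Assumptions

**Condition 3.1 (Consistent orders, minimum trace).** Each DAG has in-degree at most $d$. The set $\Pi_0$ of orders consistent with all $K$ DAGs is nonempty, and its elements minimize the trace in every task.

**Condition 3.2 (Bounded spectrum).** All eigenvalues of every $\Sigma^{(k)}$ lie in $[1/\Lambda,\Lambda]$.

**Condition 3.3 (Equal variance, omega-min).** There is a set $\mathcal I$ of $K'$ tasks such that all noise variances of task $k\in\mathcal I$ equal some $\sigma_k^2$, and
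$$\frac1{K'}\sum_{k\in\mathcal I}\sum_j\big(v^{(k)}_j(\pi)-\sigma_k^2\big)^2\ge\Delta^2\qquad\text{for all }\pi\notin\Pi_0 .$$

Let $\mathcal M$ be the class of models satisfying these conditions. Let $\mathcal M^\circ\subset\mathcal M$ be the subclass in which $G^{(k)}(\pi)$ has in-degree at most $d$ for *every* $k$ and $\pi$. The sparsity parameter $d$ of [1] imposes this stronger property, and their omega-min constant is $\eta_w=p/\Delta^2$.

We keep $\Lambda$ and $\Delta$ fixed. This is the most favorable scaling of $\Delta$, since $\Delta\le\sqrt2\Lambda$ whenever there is an edge (see the proof of Lemma C.1).

An estimator $\hat\pi$ may know $d,K',\Lambda,\Delta$, but not $\mathcal I$. It *errs* if $\hat\pi\notin\Pi_0$.

**Remark 3.1.** In [1] the equal-variance tasks are numbered first. Their estimator is invariant under permuting tasks, so their guarantee and our lower bounds concern the same problem. If $\mathcal I$ were known, $O(d\log(pK))$ samples would suffice, by Step 1 of Section 4 applied to $\mathcal I$.

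### 3.2 Main result: causal order recovery

**Theorem 3.1 (Lower bound).** *There are absolute constants $c,c_0>0$ such that the following holds. Let $d\ge3$, $\Lambda\ge2$, $\Delta\le1/250$, $K\ge2K'$ and $1\le K'\le c_0p$. If*
$$n\le c\,p^{3/4}K'^{-1/4},$$
*then every estimator errs with probability at least $0.4$ on some model in $\mathcal M$.*

**Theorem 3.2 (Upper bound).** *Let $K\ge2$, $p\ge 3$ and $B=\min(K',\log p)\log K$. There is $C=C(\Lambda,\Delta)$ such that, if*
$$n\ge C\Big(d\sqrt p\,\log(pK)+B\sqrt p+B\,p^{3/4}K'^{-1/4}\Big), \tag{2}$$
*the estimator of Section 4 errs with probability at most $0.1$ on every model in $\mathcal M$. On $\mathcal M^\circ$, the last term of (2) can be dropped.*

**Effective sample size.** In the range of Theorem 3.1, with $d$ fixed and $K$ polynomial in $p$, the two bounds differ by a factor $O(\log^2p)$. The effective sample size is $nK'^{1/4}$, and it must reach $p^{3/4}$. The total number of tasks enters only through logarithms.

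**Negative transfer.** For $K=2$ and $K'=1$, the minimax sample size is $\Theta(p^{3/4})$ for all $3\le d\le p^{1/4}/\log p$. In the hard instances even the union of the two graphs has in-degree 3. The second task satisfies every assumption, and its true order is the shared one.

**The exponent $3/4$.** Give each of $\sqrt p$ hubs $\sqrt p$ children, through edges of squared weight $c/n$. These edges are undetectable. An order that places a hub after its children lowers the hub's conditional variance by about $\sqrt p/n$. By (1), the total effect on the trace is about $\sqrt p\,(\sqrt p/n)^2$. This is of constant order when $n\asymp p^{3/4}$.

**Single-task consequence.** Each of the two kinds of task in Appendix B has a unique minimum-trace order, which beats all others by an absolute constant. Hence learning a single minimum-trace DAG of in-degree 3 with a constant trace gap also takes $\Omega(p^{3/4})$ samples.

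### 3.3 Shared support

**Theorem 3.3 (Lower bound on a path).** *There are absolute constants $c,c_0>0$ such that the following holds. Let $d\ge2$, $\Lambda\ge2$, $\Delta\le1/250$, $2K'\le K\le e^p$ and $1\le K'\le c_0p/\log^2p$. If*
$$n\le c\sqrt{p\log(1+K/K'^2)},$$
*then every estimator errs with probability at least $0.4$ on some model in $\mathcal M^\circ$. In this model all tasks have the skeleton $1-2-\dots-p$, and every task outside $\mathcal I$ has two minimum-trace DAGs.*

**Comparison with [1].** In our notation, Theorem 3.1 of [1] requires
$$n\gtrsim s^2p\log p\cdot K/(K'^2\Delta^4),$$
where $s$ is the largest size of the support union over all orders. On a path, $s\asymp p$. For fixed $d$ and polynomial $K$, Theorem 3.2 replaces this by $O(\sqrt p\log^2p)$, with no factor $K/K'^2$.

Theorem 3.3 shows that $\sqrt p$ is optimal for $K'\le\sqrt K$. For larger $K'$, it shows that pooling can save at most a factor $K'/\sqrt K$ from $\sqrt p$. We do not have a matching upper bound on $\mathcal M^\circ$ in that range.

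## 4 Algorithm

The estimator lists candidate orders and lets them refute one another. Split each task's sample into three equal parts. Put
$$\gamma=\frac{\Delta^2}{4\Lambda^2},\qquad t=\min\{K',\lceil3\gamma^{-1}\log p\rceil\},\qquad \epsilon=C_1\sqrt{\frac{d\log(pK)}n}.$$
The constants $C_1$ and $\eta$ depend only on $\Lambda,\Delta$ and are chosen in Appendix C.

**Step 1: candidates.** Let $\hat\Sigma^{(k)}$ be the sample covariance of the first part. For $j\notin S$, minimize $\ell^\top\hat\Sigma^{(k)}\ell$ over vectors with $\ell_j=1$ and at most $d$ other nonzero entries, all in $S$. Call the minimum $\hat v_k(j\mid S)$ and a minimizer $\hat\ell_k(j\mid S)$.

Task $k$ *objects* to $(j,S)$ if
$$\hat v_k(j\mid S)>\min_i\hat\Sigma^{(k)}_{ii}+\Delta/4 .$$
It objects to an order $\pi$ if it objects to $(j,S_j(\pi))$ for some $j$.

For each sequence of $t$ tasks, start from $S=\emptyset$ and repeatedly append the smallest node $j\notin S$ such that none of these tasks objects to $(j,S)$. Let $\mathcal L$ be the set of completed orders. Then $|\mathcal L|\le K^t$.

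**Step 2: residuals.** Call a matrix *admissible* for $\pi$ if it has unit diagonal, its row $j$ is supported on $S_j(\pi)\cup\{j\}$, and its singular values lie in $[1/\Lambda,\Lambda]$.

For each $k$ and $\pi\in\mathcal L$, choose an admissible $\hat L$ whose row $j$ is within Euclidean distance $\epsilon$ of $\hat\ell_k(j\mid S_j(\pi))$ for all $j$. If there is none, take $\hat L=I_p$. With $\Gamma=\hat L\Sigma^{(k)}\hat L^\top$ and $\bar\Gamma=\operatorname{tr}\Gamma/p$, define
$$U_k(\pi)=\sum_j(\Gamma_{jj}-\bar\Gamma)^2,\qquad e_j=\sum_{i\in S_j(\pi)}\Gamma_{ij}^2,\qquad W_k(\pi)=\sum_je_j^2 .$$
Thus $U$ measures unequal variances and $W$ measures missed hubs. For a set $A$ of tasks, let $W_A$ be the average of $W_k$ over $A$.

**Step 3: estimates.** Cut each of the other two parts into $B'=\lceil16t\log K+50\rceil$ batches, and each batch into four blocks of size $N$. If $\Gamma^1,\dots,\Gamma^4$ are the sample covariances of $\hat LX$ on the blocks of a batch, put
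$$\tilde U=\sum_j(\Gamma^1_{jj}-\bar\Gamma^1)(\Gamma^2_{jj}-\bar\Gamma^2),\qquad \tilde W=\sum_j\Big(\sum_{i\in S_j(\pi)}\Gamma^1_{ij}\Gamma^2_{ij}\Big)\Big(\sum_{i\in S_j(\pi)}\Gamma^3_{ij}\Gamma^4_{ij}\Big).$$
Let $\hat U_k(\pi)$ be the median of $\tilde U$ over the batches of the second part. Let $\hat W_A(\pi)$ be the median, over the batches of the third part, of the average of $\tilde W$ over $A$. On $\mathcal M^\circ$, set $\hat W_A=0$ instead.

**Step 4: tournament.** For $\pi,\pi'\in\mathcal L$, let
$$A(\pi,\pi')=\{k:\ \hat U_k(\pi)\le3\eta\ \text{ and task $k$ objects to }\pi'\}.$$
Say that $\pi$ *refutes* $\pi'$ if $A=A(\pi,\pi')$ satisfies $|A|\ge\gamma K'$ and $\hat W_A(\pi)\le3\eta$. Output an unrefuted candidate, or any order if there is none.

## 5 Related work

**Single DAG estimation.** Greedy ordering by conditional variances is due to Chen, Drton and Wang [3]. Step 1 and the variance gap in Lemma C.1 adapt the best-subset version of Gao, Tai and Aragam [4], who obtained the optimal rate $d\log(p/d)$ under equal variances. Daskalakis, Kandiros and Yao [5] removed the dependence on the condition number.

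The omega-min condition comes from [6]. Minimum-trace DAGs are studied in [7, 8], with consistency under a gap in the ratio of traces. The lower bounds of [4, 5] are logarithmic in $p$ at fixed in-degree. We know of no earlier polynomial lower bound for sparse minimum-trace models.

**Multi-task learning.** Besides [1], joint DAG estimators appear in [9, 10]. Chang and Taskin [10] obtain identifiability from heterogeneous edge sets under faithfulness. Hanneke and Kpotufe [11] showed, for classification, that not knowing which tasks are informative can prevent optimal pooling.

**Techniques.** We use Le Cam's method with mixtures. The random-subset calculation in Appendix D is the standard one from sparse signal detection [12]. Hidden hubs in random matrices were studied by Kannan and Vempala [13], and permanents were used to analyze permutation mixtures by Han and Niles-Weed [14].

## 6 Conclusion and discussion

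When the equal-variance tasks are unlabeled and form at most half of all tasks, order recovery takes polynomially many samples in $p$. The exponent is $3/4$ for bounded in-degree and $1/2$ for sparsity under every order.

We have not optimized the constants, which are large, or the dependence on $\Delta$. The estimator is not computationally efficient. The rate on $\mathcal M^\circ$ for $K'\gg\sqrt K$ remains open.

## References

[1] X. Chen, H. Sun, C. Ellington, E. Xing, L. Song. Multi-task learning of order-consistent causal graphs. NeurIPS, 2021.

[2] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. Biometrika, 2014.

[3] W. Chen, M. Drton, Y. S. Wang. On causal discovery with an equal-variance assumption. Biometrika, 2019.

[4] M. Gao, W. M. Tai, B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.

[5] C. Daskalakis, V. Kandiros, R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

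[6] S. van de Geer, P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. Ann. Statist., 2013.

[7] B. Aragam, A. Amini, Q. Zhou. Globally optimal score-based learning of directed acyclic graphs in high-dimensions. NeurIPS, 2019.

[8] H. Chang, J. Kim. Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.

[9] Y. Wang, S. Segarra, C. Uhler. High-dimensional joint estimation of multiple directed Gaussian graphical models. Electron. J. Statist., 2020.

[10] H. Chang, F. Taskin. Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.

[11] S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. Ann. Statist., 2022.

[12] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. Bernoulli, 2002.

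[13] R. Kannan, S. Vempala. Chi-squared amplification: identifying hidden hubs. arXiv:1608.03643.

[14] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[15] E. Carlen, E. Lieb, M. Loss. An inequality of Hadamard type for permanents. Methods Appl. Anal., 2006.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. An almost reversible chain

In Appendices A, B and D, constants are absolute. Write $\mathrm{id}$ for the order $1,\dots,p$ and $\mathrm{rev}$ for its reverse. Set
$$\delta=\tfrac1{200},\qquad u_1=0,\qquad u_2=u_p=\delta,\qquad u_j=2\delta\quad(3\le j\le p-1),$$
and $V_j=1+u_j$, $b_j=u_{j+1}/V_j$. The *reference chain* is
$$X_1=\varepsilon_1,\qquad X_{j+1}=\sqrt{b_j}\,X_j+\varepsilon_{j+1},$$
with standard Gaussian noise. It has $\operatorname{Var}X_j=V_j$ and $D(\mathrm{id})=0$. Since $\sqrt{b_j}\le0.1$, its covariance $\Sigma$ has spectrum in $[0.8,1.25]$.

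In the reverse direction the chain reads
$$X_j=a_jX_{j+1}+\sqrt{\omega_j}\,\xi_j,\qquad\omega_j=V_j/V_{j+1}, \tag{3}$$
with independent standard $\xi_j$, $a_p=0$ and $V_{p+1}=1$. For $3\le j\le p-2$ we have $\omega_j=1$ and $a_j=\sqrt{b_j}=a:=101^{-1/2}$. The other four $\omega_j$ form two reciprocal pairs, so
$$D_*:=D(\mathrm{rev})=\frac{\delta^2}{1+\delta}+\frac{\delta^2}{(1+\delta)(1+2\delta)}<2\delta^2 .$$

Call $\Sigma'$ *close* if $(1-\delta/200)\Sigma\preceq\Sigma'\preceq(1+\delta/200)\Sigma$. Primes denote quantities computed from $\Sigma'$. A close covariance has spectrum in $[1/2,2]$. Conditional variances are minima of quadratic forms, so $|v'_j(\pi)-v_j(\pi)|\le0.01\delta$.

Edge $j$ joins $j$ and $j+1$. It is *inverted* in $\pi$ if $j+1$ precedes $j$. A *run* is a maximal interval of inverted edges.

**Lemma A.1.** *Let $\Sigma'$ be close.*

*(a) If the edges $l,\dots,j-1$ form a run, then $v'_l(\pi)\le1-0.95u_{l+1}$ and $v'_j(\pi)\ge1+0.95u_j$.*

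*(b) If $\pi\ne\mathrm{rev}$ and the nodes $2,\dots,p-1$ do not appear in increasing order, then $D'(\pi)\ge2.2\delta^2$.*

*Proof.* Node $l$ comes after all its neighbors. Hence
$$v_l(\pi)=\frac1{1+b_l}=1-\frac{u_{l+1}}{1+u_l+u_{l+1}}\le1-0.98u_{l+1}.$$

Node $j$ comes before its neighbors, so $v_j(\pi)$ is at least its variance given all nodes other than $j-1,j,j+1$. Given the nodes up to $j-2$, the variance of $X_j$ is $1+b_{j-1}$. Observing $X_{j+2}$, if it exists, adds at most $b_jb_{j+1}\le0.02\delta$ to the precision. Later nodes add nothing. Thus
$$1/v_j(\pi)\le1-0.98u_j+0.02\delta\le1-0.96u_j .$$
Passing to $\Sigma'$ changes each variance by at most $0.01\delta$, which proves (a).

In (b), some run contains one of the edges $2,\dots,p-2$ but not all edges of the path. One of $u_{l+1},u_j$ then equals $2\delta$, and the other is at least $\delta$. Since $\psi(1\pm x)\ge0.49x^2$ for $0\le x\le0.01$, we get $D'(\pi)\ge0.49\cdot0.95^2\cdot5\delta^2>2.2\delta^2$. ∎

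By (a), every $\pi\ne\mathrm{id}$ has $\sum_j(v_j(\pi)-1)^2\ge(0.95\delta)^2>250^{-2}$. So copies of the reference chain satisfy Condition 3.3 with $\Pi_0=\{\mathrm{id}\}$.

Let $P$ be the law of $n$ samples from the reference chain. A bar over a law denotes its mirror image under $j\mapsto p+1-j$.

## Appendix B. Proof of Theorem 3.1

**Proof outline.** We add weak edges to (3) so that $\mathrm{rev}$ becomes the minimum-trace order (Lemma B.1). We show that these edges cannot be detected (Lemma B.2). We then exchange the roles of two groups of tasks.

### B.1 The decoy

Put
$$h=\big\lfloor\sqrt{p/(4K')}\big\rfloor,\qquad q=hK',\qquad m=hq\le p/4,\qquad r=\frac{3\delta}{q\sqrt h}.$$
Taking $c_0$ small makes $h$, and hence $q$ and $p$, as large as we wish.

Let $\mathcal C=\{3,\dots,m+2\}$ and $\mathcal H=\{m+4,\dots,2m+3\}$. Choose uniformly an $h$-subset $H\subset\mathcal H$ of hubs, a $q$-to-one map $f:\mathcal C\to H$, and signs $s_j$ for $j\in\mathcal C$. The *decoy* is (3) with
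$$\xi_j=s_j\sqrt r\,\xi_{f(j)}+\sqrt{1-r}\,\zeta_j\qquad(j\in\mathcal C),$$
where the $\zeta_j$ are new independent standard Gaussians.

**Lemma B.1.** *Every decoy is close, has in-degree at most 3 in the order $\mathrm{rev}$, and has $\mathrm{rev}$ as its unique minimum-trace order.*

*Proof.* The covariance of $\xi$ is block diagonal over the stars. It differs from the identity by at most $\sqrt{qr}+qr$ in operator norm, and $qr=3\delta/\sqrt h$. So the decoy is close.

Since $\xi_{f(j)}=X_{f(j)}-aX_{f(j)+1}$, a node $j\in\mathcal C$ has the three parents $j+1$, $f(j)$ and $f(j)+1$. Its noise variance is $1-r$. Hence
$$D'(\mathrm{rev})=D_*+m\psi(1-r)\le2\delta^2+mr^2=(2+9/q)\delta^2\le2.1\delta^2 .$$

By Lemma A.1(b), it remains to consider orders $\pi$ in which $2,\dots,p-1$ increase. Fix a hub $i$. The variable
$$\varepsilon_i=X_i-aX_{i-1}=(1-a^2)X_i-a\xi_{i-1}$$
depends only on $\xi_{i-1},\dots,\xi_p$, whose joint law is unchanged. It has variance 1 and covariance $1-a^2$ with $\xi_i$.

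The variable $Y=\sum_{f(j)=i}s_j\xi_j$ is a linear function of $X_3,\dots,X_{m+3}$, all of which precede $i$. It satisfies $\operatorname{Var}Y\le q(1+qr)$ and $\operatorname{Cov}(\varepsilon_i,Y)=q\sqrt r(1-a^2)$. Regressing $\varepsilon_i$ on $Y$ gives
$$v'_i(\pi)\le1-(1-a^2)^2\frac{qr}{1+qr}\le1-0.9qr .$$
Summing over the hubs, $D'(\pi)\ge h(0.9qr)^2/2>3.6\delta^2$. ∎

### B.2 The decoy cannot be detected

Let $Q$ be the law of $n$ samples from one random decoy, and let $\rho=nr$.

**Lemma B.2.** *If $K'\rho^2$ is below a small absolute constant and $p^2e^{-n/8}\le\rho^2$, then $d_{\rm H}^2(P,Q)\le C\rho^2$.*

*Proof.* Apply the invertible map $X\mapsto\xi$ to the data. Let $Z_i\in\mathbb R^n$, $i\in\mathcal H$, and $Y_j\in\mathbb R^n$, $j\in\mathcal C$, be the corresponding columns. The $Z_i$ are independent standard Gaussian vectors under both laws. The remaining columns are independent of $(Z,Y)$ and have the same law under both.

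*Step 1: kernels.* The density of $\mathcal N(\theta x,(1-\theta^2)I_n)$ with respect to $\mathcal N(0,I_n)$, averaged over the sign of $\theta$, is
$$\kappa_\theta(x,y)=(1-\theta^2)^{-n/2}\exp\Big(-\frac{\theta^2(|x|^2+|y|^2)}{2(1-\theta^2)}\Big)\cosh\frac{\theta\langle x,y\rangle}{1-\theta^2}.$$
It is symmetric in $x$ and $y$. For standard Gaussian $y$, composing the Gaussian kernels gives
$$\mathbb E_y\kappa_\theta(x,y)=1,\qquad\mathbb E_y\kappa_\theta(x,y)\kappa_\theta(x',y)=\kappa_{\theta^2}(x,x'). \tag{4}$$
The explicit formula shows that, for small $n\theta$,
$$|\kappa_\theta(x,y)-1|\le C(n\theta)^2\qquad\text{whenever }|x|^2,|y|^2\le2n. \tag{5}$$

*Step 2: conditioning on $Z$.* Given $Z$ and $f$, the likelihood ratio averaged over the signs is $\prod_j\kappa_{\sqrt r}(Z_{f(j)},Y_j)$. Let $\mathrm{KL}_Z$ be the Kullback–Leibler divergence of $Q$ from $P$ given $Z$. Let $(H',f')$ be an independent copy of $(H,f)$. Jensen's inequality and (4) give
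$$\mathrm{KL}_Z\le\mathbb E_f\log\mathbb E_{f'}\prod_{j\in\mathcal C}\kappa_r(Z_{f(j)},Z_{f'(j)}).$$

Given $H'$, the map $f'$ is a fixed map composed with a uniform permutation of $\mathcal C$. Put $g=\kappa_r^2-1$ and $\lambda=q/(2h)=K'/2$. By Lemma E.1, the inner expectation given $H'$ is at most
$$\prod_{j\in\mathcal C}\Big(1+\frac1h\sum_{i'\in H'}g(Z_{f(j)},Z_{i'})\Big)^{1/2}\le\prod_{i'\in H'}T_{i'},\qquad T_{i'}:=\exp\Big(\lambda\sum_{i\in H}g(Z_i,Z_{i'})\Big).$$
Averaging over $H'$ with Lemma E.2 and using $\log x\le x-1$, we obtain
$$\mathrm{KL}_Z\le h\,\mathbb E_H\Big[\frac1m\sum_{i'\in\mathcal H}T_{i'}-1\Big]. \tag{6}$$

*Step 3: averaging over $Z$.* Let $\mathcal E=\{\max_i|Z_i|^2\le2n\}$ and $\nu=\Pr[\chi_n^2>2n]\le e^{-n/8}$. Fix $x$ with $|x|^2\le2n$. By (4) and (5),
$$\mathbb E_yg(x,y)=\mathbb E_y(\kappa_r(x,y)-1)^2=\kappa_{r^2}(x,x)-1\le C\rho^2r^2 .$$
When $|y|^2\le2n$, (5) gives $\lambda|g|\le C\lambda\rho^2\le1$ and $g^2\le9(\kappa_r-1)^2$. Also $g\ge-1$ everywhere. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
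$$\mathbb E_y\big[\mathbf 1\{|y|^2\le2n\}\,e^{\lambda g(x,y)}\big]\le1+w,\qquad w:=C\lambda^2\rho^2r^2+\lambda\nu .$$
Since $h\lambda r=qr/2\le1$ and $h^2\lambda=m/2$, we have $h^2w\le C\rho^2+m\nu$. In particular $hw\le1$.

For $i'\notin H$, conditioning on $Z_{i'}$ gives $\mathbb E[\mathbf 1_{\mathcal E}T_{i'}]\le(1+w)^h\le1+2hw$. For each of the $h$ indices $i'\in H$, the diagonal term contributes an extra factor of at most $1+C\lambda\rho^2$. Hence (6) yields
$$\mathbb E[\mathbf 1_{\mathcal E}\mathrm{KL}_Z]\le2h^2w+C\frac{h^2\lambda}m\rho^2+hm\nu\le C\rho^2 .$$
Finally, $Z$ has the same law under $P$ and $Q$, so $d_{\rm H}^2(P,Q)\le\mathbb E[\mathbf 1_{\mathcal E}\mathrm{KL}_Z]+2m\nu$. ∎

### B.3 Completing the proof

Consider two priors on the first $2K'$ tasks, with all decoys drawn independently.

| | Tasks $1,\dots,K'$ | Tasks $K'+1,\dots,2K'$ | $\Pi_0$ |
|---|---|---|---|
| Prior 0 | reference chains | mirrored decoys | $\{\mathrm{id}\}$ |
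| Prior 1 | decoys | mirrored reference chains | $\{\mathrm{rev}\}$ |

Give the other tasks one fixed diagonal covariance with entries in $[1,2]$. By Appendix A and Lemma B.1, both priors are supported on $\mathcal M$.

Since samples can be discarded, it suffices to treat $n=\lfloor c_1/(r\sqrt{K'})\rfloor$ for a small constant $c_1$. Here
$$\frac1{r\sqrt{K'}}=\frac{h^{3/2}\sqrt{K'}}{3\delta}\asymp p^{3/4}K'^{-1/4}\ge\sqrt p .$$
Choose $c_0$ small after $c_1$. Then $p$ is large and $c_1^2/(4K')\le\rho^2\le c_1^2/K'$, so Lemma B.2 applies.

The squared Hellinger distance between the two laws of the data is at most $2K'd_{\rm H}^2(P,Q)\le Cc_1^2$. For small $c_1$, their total variation distance is at most $0.2$. Every estimator therefore errs with probability at least $0.4$ under one of the priors. ∎

## Appendix C. Proof of Theorem 3.2

Constants here depend only on $\Lambda$ and $\Delta$. If no task has an edge there is nothing to prove.

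**Proof outline.** The list $\mathcal L$ contains a true order $\pi_0$. Many equal-variance tasks object to each wrong order, so $\pi_0$ refutes it. Conversely, a task that objects to $\pi_0$ cannot have nearly equal variances under any order, by the minimum-trace condition.

### C.1 The list contains a true order

Call a set *ancestral* if it contains the parents of its members in the union DAG. An edge $i\to j$ of that DAG is a *cover* if there is no other directed path from $i$ to $j$. A *witness* of a cover is a task $k\in\mathcal I$ with
$$g_k:=\sigma_k^2(G^{(k)}_{ij})^2\ge\Delta/2 .$$

**Lemma C.1.** *Every cover has at least $\gamma K'$ witnesses. If $S$ is ancestral and $S\cup\{j\}$ is not, there is a cover whose witnesses all satisfy $v^{(k)}(j\mid S)\ge\sigma_k^2+\Delta/2$.*

*Proof.* For a cover $i\to j$, some order in $\Pi_0$ places $i$ immediately before $j$. Swapping them gives an order outside $\Pi_0$. In task $k\in\mathcal I$, the swap raises $v_j$ by $g_k\le\Lambda$, lowers $v_i$ by at most $g_k$, and changes nothing else. By Condition 3.3, the average of $g_k^2$ over $\mathcal I$ is at least $\Delta^2/2$. The fraction of witnesses is therefore at least $\Delta^2/(4\Lambda^2)$.

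For the second claim, let $i$ be the last ancestor of $j$ outside $S$, in some order from $\Pi_0$. Then $i\to j$ is a cover. So $\varepsilon_i$ and $\varepsilon_j$ enter $X_j$ with coefficients $G^{(k)}_{ij}$ and 1, while $X_S$ is a function of $\varepsilon_S$. Thus $v^{(k)}(j\mid S)\ge\sigma_k^2+g_k$. ∎

By Lemma E.3 and a union bound, with probability at least $0.99$ every principal submatrix of every $\hat\Sigma^{(k)}-\Sigma^{(k)}$ of size at most $2d+1$ has norm at most $\epsilon_0:=\epsilon/(4\Lambda^2)$. This fixes $C_1$. We work on this event. By (2), $\epsilon\le\Delta/16$ and $\epsilon_0\le1/(2\Lambda)$.

Sparse quadratic forms then have relative error at most $\Lambda\epsilon_0$, so $\hat v_k(j\mid S)\ge v^{(k)}(j\mid S)-\epsilon$ always holds. Suppose the population regression of $j$ on $S$ has at most $d$ nonzero coefficients, and write its residual as $\ell^\top X$. Then also
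$$\hat v_k(j\mid S)\le v^{(k)}(j\mid S)+\epsilon,\qquad|\hat\ell_k(j\mid S)-\ell|\le\epsilon. \tag{7}$$
For the last bound, put $x=\ell-\hat\ell$. Optimality of $\hat\ell$ and $x^\top\Sigma\ell=0$ give
$$\frac{|x|^2}{2\Lambda}\le x^\top\hat\Sigma x\le2x^\top(\hat\Sigma-\Sigma)\ell\le2\epsilon_0|x|\,|\ell|,$$
and $|\ell|\le\Lambda$.

For $k\in\mathcal I$ we have $\min_i\Sigma^{(k)}_{ii}=\sigma_k^2$. Hence, for ancestral $S$ and $j\notin S$:

- **(F1)** If $S\cup\{j\}$ is ancestral, no task in $\mathcal I$ objects to $(j,S)$.
- **(F2)** Otherwise, all witnesses of some cover object to $(j,S)$.

Some sequence of $t$ tasks from $\mathcal I$ contains a witness of every cover. This is clear if $t=K'$. Otherwise, a random sequence fails with probability at most $p^2(1-\gamma)^t<1$. By (F1) and (F2), the greedy procedure for this sequence completes, and all its prefixes are ancestral. So $\mathcal L$ contains some $\pi_0\in\Pi_0$.

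### C.2 Population values of the statistics

**Lemma C.2.** *There is $\eta=\eta(\Lambda,\Delta)>0$ such that the following hold under (2).*

*(a) If task $k$ objects to $\pi_0$, then $U_k(\pi)+W_k(\pi)\ge20\eta$ for all $\pi\in\mathcal L$.*

*(b) $W_k(\pi_0)\le\eta$ for all $k$, and $U_k(\pi_0)\le\eta$ for $k\in\mathcal I$.*

*(c) On $\mathcal M^\circ$, $W_k(\pi)\le\eta$ for all $k$ and all $\pi\in\mathcal L$.*

*Proof.* Drop the index $k$. The spectrum of $\Gamma$ lies in $[\Lambda^{-3},\Lambda^3]$. Since $\hat L$ is unit triangular for $\pi$, the number $v_j(\pi)$ is the conditional variance of $(\hat LX)_j$ given the earlier residuals. The Schur complement formula gives
$$\Lambda^{-3}e_j\le\Gamma_{jj}-v_j(\pi)\le\Lambda^3e_j. \tag{8}$$

(a) Let $R(\pi)=\min_z\sum_j(v_j(\pi)-z)^2$. By (8), $R(\pi)\le2U(\pi)+2\Lambda^6W(\pi)$.

Take $z$ to be the mean of the $v_j(\pi)$. As in (1), the order $\pi_0$ minimizes $\sum_j\psi(v_j(\cdot)/z)$. Moreover $\psi(v/z)\asymp(v-z)^2$ for $v,z\in[1/\Lambda,\Lambda]$. Hence $R(\pi_0)\le CR(\pi)$.

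If the task objects to $\pi_0$, then (7) gives a node $j$ with
$$v_j(\pi_0)\ge\min_i\Sigma_{ii}+\Delta/8\ge\min_iv_i(\pi_0)+\Delta/8 .$$
So $R(\pi_0)\ge\Delta^2/128$. Combining these bounds defines $\eta$ and proves (a).

(b), (c) The matrix $L=I_p-G(\pi)^\top$ is admissible, because $\Sigma^{-1}=L^\top\operatorname{diag}(v_j(\pi))^{-1}L$. Suppose $G(\pi)$ has in-degree at most $d$. By (7), $L$ is a feasible choice in Step 2, so corresponding rows of $\hat L$ and $L$ differ by at most $2\epsilon$. Residuals are orthogonal to predecessors, so
$$0\le\Gamma_{jj}-v_j(\pi)\le4\Lambda\epsilon^2 .$$
By (8), $W(\pi)\le Cp\epsilon^4$. If the $v_j(\pi)$ are equal, also $U(\pi)\le Cp\epsilon^4$. The first term of (2) makes these bounds at most $\eta$. ∎

### C.3 Accuracy of the estimates

**Lemma C.3.** *Given the first part of the data, $\tilde U$ and $\tilde W$ are unbiased, and*
$$\operatorname{Var}\tilde U\le C\Big(\frac UN+\frac p{N^2}\Big),\qquad\operatorname{Var}\tilde W\le C\Big(\frac WN+\frac{Wp}{N^2}+\frac{p^3}{N^4}\Big).$$

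*Proof.* Unbiasedness follows from the independence of the blocks. If $x,x'$ are independent with mean $\mu$ and covariance $\Xi$, and $F$ is symmetric, then
$$\operatorname{Var}(x^\top Fx')=2\mu^\top F\Xi F\mu+\operatorname{tr}(F\Xi F\Xi). \tag{9}$$
For any matrix $M$, $\operatorname{Var}\langle M,\Gamma^1\rangle\le2\|\Gamma\|^2\|M\|_F^2/N$. So any vector of distinct entries of $\Gamma^1$ has covariance at most $C/N$ times the identity. Applying (9) to the diagonals, with $F$ the centering projection, gives the first bound.

Let $\tilde e_j=\sum_{i\in S_j(\pi)}\Gamma^1_{ij}\Gamma^2_{ij}$ and $y\in\mathbb R^p$. Apply (9) to the entries $(i,j)$ with $i\in S_j(\pi)$, taking $F$ diagonal with weight $y_j$ at $(i,j)$. This gives
$$\operatorname{Var}\sum_jy_j\tilde e_j\le C\sum_jy_j^2\Big(\frac{e_j}N+\frac p{N^2}\Big).$$
That is, $\operatorname{Cov}(\tilde e)\preceq C\operatorname{diag}(e_j/N+p/N^2)$. Now $\tilde W$ is the inner product of two independent copies of $\tilde e$. Apply (9) with $F=I_p$ and use $e_j\le\Lambda^6$. ∎

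By (2), $N$ exceeds a large multiple of $\sqrt p+p^{3/4}K'^{-1/4}$. The sets $A(\pi,\pi')$ do not depend on the third part of the data. Averaging over at least $\gamma K'$ independent tasks turns the term $p^3/N^4$ into at most $p^3/(\gamma K'N^4)$.

By Chebyshev's inequality, each batch estimate of $U_k$ is within $U_k/2+\eta$ of its target with probability at least $3/4$. The same holds for $W_A$ whenever $|A|\ge\gamma K'$. Each median fails with probability at most $e^{-B'/8}$, and there are at most $2K^{2t}$ medians. So with probability at least $0.99$, all estimates used in Step 4 satisfy
$$|\hat U_k-U_k|\le U_k/2+\eta,\qquad|\hat W_A-W_A|\le W_A/2+\eta. \tag{10}$$
On $\mathcal M^\circ$, the second inequality holds for $\hat W_A=0$ by Lemma C.2(c). There $N\ge C\sqrt p$ is enough.

### C.4 Completing the proof

Let $\pi'\in\mathcal L\setminus\Pi_0$. Apply (F2) at its first non-ancestral prefix: at least $\gamma K'$ tasks in $\mathcal I$ object to $\pi'$. By Lemma C.2(b) and (10), all of them belong to $A=A(\pi_0,\pi')$, and $\hat W_A(\pi_0)\le3\eta$. So $\pi_0$ refutes $\pi'$.

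Suppose some $\pi$ refutes $\pi_0$, and let $A=A(\pi,\pi_0)$. By (10), $U_k(\pi)\le8\eta$ for all $k\in A$, and $W_A(\pi)\le8\eta$. The average of $U_k(\pi)+W_k(\pi)$ over $A$ is then at most $16\eta$, contradicting Lemma C.2(a).

Thus an unrefuted candidate exists, and every such candidate lies in $\Pi_0$. ∎

## Appendix D. Proof of Theorem 3.3

**Proof outline.** We perturb the weights of the reference chain until both directions have exactly the same trace. We then hide the reference chains among such tied tasks.

### D.1 Tied chains

Let $J$ be the set of even integers in $[4,p/2]$, and let $V=1+2\delta$. Define $\tau>0$ by
$$2|J|(\cosh\tau-1)=D_*,$$
so that $\tau^2\le C/p$. Choose $\theta_j=\pm\tau$ independently and uniformly for $j\in J$. In (3), replace $a_j$ by $\alpha(\theta_j)$ and $a_{j-1}$ by $\beta(\theta_j)$, where
$$\alpha(\theta)=\sqrt{e^\theta-1/V},\qquad\beta(\theta)=ae^{-\theta/2}.$$
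Both functions are smooth near 0 and equal $a$ there. For large $p$ the resulting chain is close.

**Lemma D.1.** *The minimum-trace orders of this chain are exactly $\mathrm{id}$ and $\mathrm{rev}$.*

*Proof.* The noise variances in (3) are unchanged, so $D'(\mathrm{rev})=D_*$.

By downward induction, $\operatorname{Var}X_j=Ve^{\theta_j}$ for $j\in J$, and all other marginal variances are unchanged. For $4\le i\le p-1$ we have $v'_i(\mathrm{id})=\operatorname{Var}X_i/\operatorname{Var}X_{i-1}$, because $\omega_{i-1}=1$. Hence $v'_j(\mathrm{id})=e^{\theta_j}$ and $v'_{j+1}(\mathrm{id})=e^{-\theta_j}$ for $j\in J$, and all other $v'_i(\mathrm{id})$ equal 1. So $D'(\mathrm{id})=2|J|(\cosh\tau-1)=D_*$.

By Lemma A.1(b), it remains to consider $\pi\ne\mathrm{id}$ in which $2,\dots,p-1$ increase. Then a run starts at node 1 or at node $p-1$. By Lemma A.1(a), that node contributes at least $0.45\delta^2$ to $D'(\pi)$.

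For $i\in J\cup(J+1)$, the predecessors of $i$ are $2,\dots,i-1$ and possibly 1 and $p$. Node 1 is irrelevant by the Markov property. Node $p$ changes $v'_i$ by $O(2^{-p/2})$, since neighboring nodes have correlation below $1/2$. Thus
$$D'(\pi)\ge D_*+0.45\delta^2-O(p2^{-p/2})>D_* .\qquad∎$$

A tied chain, or its mirror image, is therefore a valid task whether the true order is $\mathrm{id}$ or $\mathrm{rev}$. In any Markov chain, the regression of a node on a set uses only the nearest member on each side. So every $G(\pi)$ has in-degree at most 2, as $\mathcal M^\circ$ requires.

### D.2 Distance from the reference chain

Now let $Q$ be the law of $n$ samples from one random tied chain.

**Lemma D.2.** *If $n/p$ is below a small absolute constant, there is a law $\tilde P$ with*
$$d_{\rm TV}(P,\tilde P)\le pe^{-n/8},\qquad1+\chi^2(\tilde P\,\|\,Q)\le e^{Cn^2/p}.$$

*Proof.* Generate the columns of the data in the order $p,\dots,1$. The laws $P$ and $Q$ differ only in the conditional law of the columns $(j,j-1)$ given column $j+1$, for $j\in J$.

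Suppose column $j+1$ equals $x$, with $|x|^2\le3n$. Under $P$, the next two columns are $y=ax+\xi$ and $ay+\xi'$, with $\xi,\xi'$ standard Gaussian vectors. The log-likelihood ratio for the parameter $\theta$ is
$$\ell(\theta)=(\alpha-a)\langle x,\xi\rangle-\tfrac12(\alpha-a)^2|x|^2+(\beta-a)\langle y,\xi'\rangle-\tfrac12(\beta-a)^2|y|^2 .$$
For $|\theta|\le\tau$, both $\alpha-a$ and $\beta-a$ are $O(\tau)$, and $n\tau^2$ is small. In $L^q(P)$ norms, Gaussian moment bounds give
$$\|\dot\ell\|_{16}\le C\sqrt n,\qquad\|\ddot\ell\|_8\le Cn,\qquad\|e^{\pm\ell}\|_8\le C .$$
For the last bound, integrate out $\xi'$, use $|y|^2\le2a^2|x|^2+2|\xi|^2$, and apply the Cauchy–Schwarz inequality.

The mixture has likelihood ratio $L=(e^{\ell(\tau)}+e^{\ell(-\tau)})/2$. The first-order Taylor terms cancel, so
$$\|L-1\|_4\le\frac{\tau^2}2\sup_{|\theta|\le\tau}\|(\ddot\ell+\dot\ell^2)e^\ell\|_4\le Cn\tau^2,\qquad\|1/L\|_2\le C .$$
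The conditional $\chi^2$-divergence of $P$ from $Q$ is therefore $\mathbb E_P[(L-1)^2/L]\le Cn^2\tau^4$.

Let $\tilde P$ use the conditional law of $P$ when $|x|^2\le3n$, and that of $Q$ otherwise. Under $P$, each exceptional event has probability at most $e^{-n/8}$. A coupling gives the first bound. Integrating out the columns successively gives
$$1+\chi^2(\tilde P\,\|\,Q)\le(1+Cn^2\tau^4)^{|J|}\le e^{Cn^2/p}.\qquad∎$$

### D.3 Completing the proof

It suffices to treat $n=\lfloor c\sqrt{p\log(1+K/K'^2)}\rfloor$. For small $c$, Lemma D.2 applies because $K\le e^p$. By Bernoulli's inequality,
$$\chi:=\chi^2(\tilde P\,\|\,Q)\le(1+K/K'^2)^{Cc^2}-1\le Cc^2K/K'^2 .$$
Also $\log(1+K/K'^2)\ge1/K'$. For small $c_0$, this gives $n\ge32\log p$ and $K'pe^{-n/8}\le0.01$.

Split the tasks into two groups, each of size at least $K/3$ and at least $K'$. In a baseline experiment, the tasks of the first group have law $Q$ and those of the second have law $\bar Q$, independently.

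- Prior 0 replaces a uniform $K'$-subset $\mathcal I$ of the first group by reference chains. Then $\Pi_0=\{\mathrm{id}\}$.
- Prior 1 replaces a uniform $K'$-subset of the second group by mirrored reference chains. Then $\Pi_0=\{\mathrm{rev}\}$.

By Appendix A and Lemma D.1, both priors are supported on $\mathcal M^\circ$.

Under Prior 0, replacing $P$ by $\tilde P$ changes the law of the data by at most $0.01$ in total variation. Let $\mathcal I'$ be an independent copy of $\mathcal I$. The $\chi^2$-divergence of the resulting law from the baseline is
$$\mathbb E(1+\chi)^{|\mathcal I\cap\mathcal I'|}-1\le\Big(1+\frac{3K'\chi}K\Big)^{K'}-1\le e^{3Cc^2}-1,$$
by Lemma E.2. The same bounds hold for Prior 1.

For small $c$, the two laws of the data are within $0.2$ in total variation. Every estimator therefore errs with probability at least $0.4$ under one of them. ∎

## Appendix E. Useful results in existing works

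We write $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $d_{\rm TV}\le d_{\rm H}$, $d_{\rm H}^2\le\mathrm{KL}$ and $4d_{\rm TV}^2\le\chi^2$, and the subadditivity of $d_{\rm H}^2$ over products.

**Lemma E.1 (Carlen–Lieb–Loss [15]).** *For a nonnegative $m\times m$ matrix $A$ and a uniform permutation $\sigma$ of $[m]$,*
$$\mathbb E\prod_jA_{j\sigma(j)}\le\prod_j\Big(\frac1m\sum_lA_{jl}^2\Big)^{1/2}.$$

**Lemma E.2 (Maclaurin's inequality).** *For $T_1,\dots,T_m\ge0$ and a uniform $h$-subset $H$ of $[m]$,*
$$\mathbb E\prod_{i\in H}T_i\le\Big(\frac1m\sum_iT_i\Big)^h .$$

**Lemma E.3 ([16, Section 4.7]).** *Let $\hat\Sigma$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^m$. If $x\ge0$ and $m+x\le n$, then with probability at least $1-2e^{-x}$,*
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\sqrt{(m+x)/n},$$
*where $C$ is an absolute constant.*
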